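# Optimal self-concordant barriers for spectral convex sets: construction and analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex sets of matrices that are described by eigenvalues or singular values, such as the norm balls and cones used in low rank modeling. The iteration bound for an interior-point method on such a set is governed by the parameter of a self-concordant barrier. The general constructions give a parameter equal to the dimension of the matrix space. We prove that the number $d$ of eigenvalues or singular values always suffices. Specifically, the canonical barrier of the underlying set in $\mathbb R^d$, composed with the spectrum, is a $d$-self-concordant barrier, with no rescaling. The value $d$ is optimal whenever the underlying set is polyhedral. The proof replaces the Hessian along an extremal line by a rational function and compares its numbers of negative eigenvalues on real and on imaginary matrices. The result extends to the roots of any hyperbolic polynomial.

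**Keywords** Self-concordant barrier · Spectral function · Monge–Ampère equation

## 1 Introduction

Subspace clustering, robust principal component analysis, and matrix completion all lead to optimization problems in which a matrix is measured through its spectrum. It is natural to hope that the constants governing an algorithm then depend only on the underlying problem about vectors. For first-order methods, Jiang, Robinson, Vidal and You [17], building on [1], showed that the gradient of the spectral function in low rank subspace clustering has exactly the Lipschitz constant of its scalar counterpart. We prove a reduction of the same lossless kind for interior-point methods, valid for every convex set described by a spectrum.

Formally, a *$\nu$-self-concordant barrier* for an open convex set $\mathcal K$ is a smooth convex function $F$ that tends to $+\infty$ at the boundary of $\mathcal K$ and satisfies

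$$|D^3F(X)[H,H,H]|\le 2\,\big(D^2F(X)[H,H]\big)^{3/2}, \tag{1}$$

$$\big(DF(X)[H]\big)^2\le \nu\, D^2F(X)[H,H] \tag{2}$$

for all $X\in\mathcal K$ and all $H$. With such a barrier, path following reduces the optimality gap by a factor $\epsilon$ in $O(\sqrt\nu\log(1/\epsilon))$ Newton steps [25]. We ask how small $\nu$ can be when $\mathcal K=\lambda^{-1}(Q)$, where $\lambda$ lists eigenvalues or singular values and $Q\subset\mathbb R^d$ is a symmetric convex set.

### 1.1 Prior work on barriers for spectral sets

The basic example is $-\log\det X$, which has the same parameter as $-\sum_i\log x_i$. Güler [13] extended it to hyperbolic polynomials. Together with [2], this shows that the logarithmic barrier of a symmetric polyhedron remains a barrier after composition with $\lambda$. Its parameter is the number of facets, which can be exponential in $d$.

Tunçel conjectured that $f\circ\lambda$ is self-concordant, up to a universal factor, for every symmetric self-concordant barrier $f$ (see [26]). Peña and Sendov [26] proved this for separable $f$, with the factor $22^2$. Barriers with optimal or nearly optimal parameter are known for particular families, mainly those built from matrix monotone functions or the determinant [9–11]. To our knowledge, the bound $\nu\le d$ was not known for general spectral sets.

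### 1.2 The universal, entropic, and canonical barriers

Every open convex set in $\mathbb R^d$ that contains no line has a barrier with parameter $O(d)$ [25]. The sharp value $d$ was obtained for the canonical barrier of a cone by Hildebrand [16] and Fox [12], for the universal barrier by Lee and Yue [20], and for the entropic barrier of Bubeck and Eldan [3] by Chewi [7].

Applied directly to a set of matrices, these results give the dimension of the matrix space. This is $n(n+1)/2$ for real symmetric $n\times n$ matrices and $nN$ for real $n\times N$ matrices with $n\le N$. In both cases we obtain $n$.

### 1.3 Notation

A *block* is either the space of complex Hermitian $n\times n$ matrices or the space $\mathbb C^{n\times N}$ with $n\le N$. We let $\mathbb V$ be a finite product of blocks, with inner product $\langle X,Y\rangle:=\operatorname{Re}\operatorname{tr}X^*Y$, and let $d$ be the sum of the numbers $n$. A scalar variable is a Hermitian block with $n=1$.

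The map $\lambda:\mathbb V\to\mathbb R^d$ lists the eigenvalues of the Hermitian blocks and the singular values of the rectangular blocks. We identify $\mathbb R^d$ with the subspace $\mathbb A\subset\mathbb V$ of real diagonal matrices. The group $\mathcal G$ acts by $X\mapsto UXU^*$ on Hermitian blocks and by $X\mapsto UXV^*$ on rectangular blocks, with $U,V$ unitary. A *generator* is an operator $\Omega$ on $\mathbb V$ with $e^{s\Omega}\in\mathcal G$ for all real $s$.

A set or function on $\mathbb R^d$ is *symmetric* if it is invariant under permutations within each block and under sign changes within rectangular blocks. If $Q$ is symmetric, open and convex, then $\widehat Q:=\lambda^{-1}(Q)$ is open and convex [21].

For a $\nu$-self-concordant barrier $F$ on $\mathcal K$, write $\|h\|_x^2:=D^2F(x)[h,h]$. We use the following standard facts [24, Chapter 5], valid for $x,y\in\mathcal K$:

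$$\|h\|_x<1\ \Longrightarrow\ x+h\in\mathcal K, \tag{3a}$$

$$DF(x)[y-x]\le\nu, \tag{3b}$$

$$DF(y)[y-x]-DF(x)[y-x]\ge\|y-x\|_x-1. \tag{3c}$$

### 1.4 Review of the canonical barrier and contributions of this paper

Let $Q\subset\mathbb R^d$ be a nonempty open convex set containing no line. By a theorem of Cheng and Yau [5,6] (see also [12]), there is exactly one smooth function $f$ on $Q$ such that

$$\nabla^2f\succ0,\qquad \det\nabla^2f=e^{2f},\qquad f\to+\infty\ \text{ at }\partial Q, \tag{4}$$

and the metric $\nabla^2f$ is complete. We call $f$ the *canonical barrier* of $Q$. By uniqueness, $f$ is symmetric if $Q$ is. For the positive orthant, $f(x)=-\sum_i\log x_i$.

We make the following contributions.

- We prove that $F:=f\circ\lambda$ is a $d$-self-concordant barrier for $\widehat Q$, for every symmetric $Q$ as above (Theorem 1).
- We deduce that the optimal barrier parameter of $\widehat Q$ is exactly $d$ whenever $Q$ is polyhedral (Corollary 1).
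- We extend Güler's theorem from the hyperbolicity cone to every such constraint on the roots of a hyperbolic polynomial (Corollary 2).

The theorems of [12,16] do not apply to $F$, because $F$ does not in general solve (4) on $\mathbb V$. The equation controls only $d$ eigenvalues of $\nabla^2F$, whereas (1) concerns all directions.

We use a maximum principle for the third derivative, an idea that goes back to Calabi [4] and underlies [12,16]. The new step is to pair each of the remaining eigenvalues on real matrices with an equal eigenvalue on imaginary matrices. This pairing survives when the Hessian along an extremal line is replaced by a Padé approximant. It then bounds a spectral shift function, in the sense of Krein [18], by $d$.

### 1.5 Paper outline

Section 2 describes the derivatives and boundary behavior of $F$ and proves (2) for smooth sets. Section 3 proves (1) and the main theorem. Consequences are given in Sect. 4, and Sect. 5 concludes.

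## 2 Properties of the spectral function $F$

If $u$ is smooth and symmetric on a symmetric open set, then $u\circ\lambda$ is smooth. Indeed, after multiplication by a symmetric cutoff, Schwarz's theorem [27] expresses $u$ as a smooth function of generators of the ring of symmetric polynomials. These generators lift to the polynomials $\operatorname{tr}X^k$ and $\operatorname{tr}(XX^*)^k$ of the blocks.

To compute derivatives we fix an orthogonal basis $(E_b)$ of $\mathbb A^\perp$. Let $\omega\in\{1,\mathrm i\}$ and $K:=\bar\omega e_je_i^T-\omega e_ie_j^T$, of size $n$ or $N$ as required. Hermitian blocks use the first row of the following table, and rectangular blocks use all four rows.

| $E_b$ | indices | $\alpha_b$ | $\Omega_bX$ |
|---|---|---|---|
| $\omega e_ie_j^T+\bar\omega e_je_i^T$ | $i<j\le n$ | $e_i-e_j$ | $KX-XK$ |
| $\omega e_ie_j^T-\bar\omega e_je_i^T$ | $i<j\le n$ | $e_i+e_j$ | $-KX-XK$ |
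| $\omega e_ie_j^T$ | $i\le n<j$ | $e_i$ | $-XK$ |
| $\mathrm i\,e_ie_i^T$ | $i\le n$ | $e_i$ | $\mathrm i\,e_ie_i^TX$ |

Each $E_b$ is real or purely imaginary, and each $\Omega_b$ is a generator. Symmetric functions are invariant under the reflection in $\alpha_b^\perp$. Direct multiplication gives

$$\Omega_bx=\langle\alpha_b,x\rangle E_b\qquad\text{for all }x\in\mathbb A. \tag{5}$$

If $\Gamma$ is smooth on a symmetric open convex set and vanishes on $\alpha_b^\perp$, then

$$\frac{\Gamma(x)}{\langle\alpha_b,x\rangle}=\frac1{\|\alpha_b\|^2}\int_0^1D\Gamma\Big(x-s\frac{\langle\alpha_b,x\rangle}{\|\alpha_b\|^2}\alpha_b\Big)[\alpha_b]\,ds. \tag{6}$$

The first lemma is the familiar formula for the Hessian of a spectral function (cf. [22]).

**Lemma 1** *Let $u$ be smooth and symmetric on a symmetric open convex set $Q$, and let $U:=u\circ\lambda$. Every generator $\Omega$ satisfies*

$$\langle\nabla U(X),\Omega X\rangle=0\quad\text{and}\quad\nabla^2U(X)\,\Omega X=\Omega\,\nabla U(X). \tag{7}$$

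*For $x\in Q$ we have $\nabla U(x)=\nabla u(x)$. The operator $\nabla^2U(x)$ acts on $\mathbb A$ as $\nabla^2u(x)$, and each $E_b$ is an eigenvector. If $\nabla^2u\succ0$ on $Q$, then $\nabla^2U\succ0$ on $\widehat Q$.*

*Proof* Differentiating $U(e^{s\Omega}X)=U(X)$ and $\nabla U(e^{s\Omega}X)=e^{s\Omega}\nabla U(X)$ gives (7). Suppose that no $\langle\alpha_b,x\rangle$ vanishes. Then (5) and (7) give $\nabla U(x)\in\mathbb A$ and

$$\nabla^2U(x)E_b=\frac{\langle\alpha_b,\nabla u(x)\rangle}{\langle\alpha_b,x\rangle}E_b .$$

By (6), this eigenvalue is an average of values of $D^2u[\alpha_b,\alpha_b]/\|\alpha_b\|^2$. The claims follow by continuity, the symmetry of the Hessian, and invariance under $\mathcal G$. □

**Lemma 2** *In the setting of Lemma 1, $\sup_{\widehat Q}\|D^kU\|\le c\,\sup_Q\|D^ku\|$, where $c$ depends only on $k$ and $\mathbb V$.*

*Proof* By invariance it suffices to bound $D^kU(x)[h_1,\dots,h_{k-m},E_{b_1},\dots,E_{b_m}]$ for $x\in Q$ and unit vectors $h_i\in\mathbb A$. We use induction on $m$, the case $m=0$ being clear.

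Differentiate $DU(X)[\Omega_{b_1}X]=0$ in the directions $E_{b_2},\dots,E_{b_m}$ and set $X=x$. This gives

$$\langle\alpha_{b_1},x\rangle D^mU(x)[E_{b_1},\dots,E_{b_m}]=-\sum_{l=2}^mD^{m-1}U(x)[E_{b_2},\dots,\Omega_{b_1}E_{b_l},\dots,E_{b_m}].$$

Apply (6) to the right-hand side, and then differentiate in the directions $h_i$. The result involves only $k$th derivatives of $U$ at points of $Q$, with at most $m-1$ arguments outside $\mathbb A$. □

We first work with a class of sets on which the boundary behavior of $f$ is known.

**Definition 1** *(Regular set)* A nonempty bounded set $Q$ is *regular* if $Q=\{r>0\}$ for a smooth symmetric function $r$ on $\mathbb R^d$ with $\nabla^2r\prec0$.

**Lemma 3** ([5,19]) *Let $\mathcal D\subset\mathbb C^d$, $d\ge2$, be a bounded strictly pseudoconvex domain with smooth boundary. There is a unique smooth strictly plurisubharmonic function $g$ on $\mathcal D$ with $\det(g_{i\bar j})=e^{(d+1)g}$ and $g\to+\infty$ at $\partial\mathcal D$. The metric $(g_{i\bar j})$ is complete. The function $e^{-g}$ is of class $C^3$ on $\overline{\mathcal D}$, with nonzero gradient on $\partial\mathcal D$.*

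From now on, $f$ is the canonical barrier of $Q$ and $F=f\circ\lambda$. Lemma 1 gives $\nabla^2F\succ0$.

**Lemma 4** *If $Q$ is regular, then as $X\to\partial\widehat Q$,*

$$\limsup\ \sup_{H\ne0}\frac{|D^3F(X)[H,H,H]|}{D^2F(X)[H,H]^{3/2}}\le2\quad\text{and}\quad\limsup\ \sup_{H\ne0}\frac{DF(X)[H]^2}{D^2F(X)[H,H]}\le d.$$

*Proof* Let $a:=(d+1)/2\in[1,d]$ and $u:=e^{-f/a}$. We claim that $u\in C^3(\overline Q)$, with nonzero gradient on $\partial Q$. For $d=1$ this follows from the explicit solution $u(x)=c^{-1}\cos(c(x-x_0))$.

For $d\ge2$, put $x_i=\log|z_i|^2$ and apply Lemma 3 to $\mathcal D:=\{z:x\in Q\}$. This domain has the strictly plurisubharmonic defining function $-r(x)$. By uniqueness $g$ depends only on $x$, so $g_{i\bar j}=g_{x_ix_j}/(z_i\bar z_j)$. Hence $f=ag+\frac12\sum_ix_i+\frac d2\log a$, and the claim follows.

By Lemmas 1 and 2, $U:=u\circ\lambda$ has bounded derivatives up to order three. It therefore extends to a $C^2$ function on the closure of $\widehat Q$, and it vanishes on the boundary with nonzero gradient. The function $r\circ\lambda$ defines the same boundary and has negative definite Hessian. Thus $D^2U[H,H]<0$ for nonzero tangent vectors $H$ of the boundary. By compactness there is $c>0$ such that, near the boundary, every unit vector $H$ satisfies

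$$|DU[H]|\ge c\quad\text{or}\quad D^2U[H,H]\le-c.$$

Put $p:=-DU[H]/U$ and $\varrho:=-D^2U[H,H]/U$. Since $F=-a\log U$,

$$DF[H]=ap,\qquad D^2F[H,H]=a(p^2+\varrho),\qquad D^3F[H,H,H]=a(2p^3+3p\varrho)+O(1/U).$$

In the first case, $|p|\ge c/U$ and $\varrho=o(p^2)$. In the second case, $\varrho\ge c/U$ and $(2p^3+3p\varrho)^2\le4(p^2+\varrho)^3$. In both cases the two ratios are at most $2/\sqrt a+o(1)$ and $a+o(1)$, respectively. □

We can now establish the easier of the two barrier inequalities.

**Lemma 5** *If $Q$ is regular, then $F$ satisfies (2) with $\nu=d$.*

*Proof* By Lemma 1 it suffices to treat $f$, that is, to show that

$$P:=\sup_{x,h}\ \big(2Df(x)[h]-D^2f(x)[h,h]\big)\le d.$$

Otherwise Lemma 4 shows that the supremum is attained at some $(x,h)$. Then $\varphi(t):=f(x+th)$ satisfies $\varphi'(0)=\varphi''(0)=P$.

Choose linear coordinates in which $\nabla^2f(x)=I$. This changes the equation in (4) by a constant factor. Let $A$ be the matrix of $D^3f(x)[h,\cdot,\cdot]$, and set

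$$J(t):=I-tA/2,\qquad W(t):=J(t)\nabla^2f(x+th)J(t)=I+O(t^2).$$

Then

$$\operatorname{tr}W(t)=d+\log\det W(t)+O(t^4)=\text{const}+2\varphi(t)+2\log\det J(t)+O(t^4).$$

The first derivative at $0$ gives $\operatorname{tr}A=2P$.

Now replace the line $x+th$ by $x+th+\epsilon J(t)e_i$, and sum the second-order optimality conditions in $\epsilon$ over $i$. This gives $(\operatorname{tr}W)''(0)\ge0$, which means $\operatorname{tr}A^2\le4P$. Therefore $4P^2=(\operatorname{tr}A)^2\le4dP$, a contradiction. □

## 3 Self-concordance of $F$

Appending zero columns does not change singular values, and (1) passes to subspaces. We therefore assume that $N\ge3n$ in every rectangular block.

### 3.1 A normal form for lines

We need two known results. The first generalizes the Helton–Vinnikov theorem [15].

**Lemma 6** ([14]) *Let $p\in\mathbb R[t,T]$ be monic in $T$, and suppose that $p(t,\cdot)$ has only real roots for every real $t$. Then $p(t,T)=\det(TI-A(t))$ for a symmetric matrix $A$ with entries in $\mathbb R[t]$.*

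**Lemma 7** ([8]) *Let $A(t)$ be a real symmetric $n\times n$ matrix polynomial of degree at most two, with $A(t)\succeq0$ for all real $t$. Then $A(t)=L(t)L(t)^T$ for an affine map $L:\mathbb R\to\mathbb R^{n\times2n}$.*

The next lemma provides the pairing of real and imaginary directions. It also removes the difficulty caused by eigenvalues that are repeated along an entire line.

**Lemma 8** *Let $X^\circ,H^\circ\in\mathbb V$. There are orthogonal subspaces $\mathbb V_+,\mathbb V_-\subset\mathbb V$, index sets $\mathcal B_+,\mathcal B_-$, and a line $X_t=X+tH$ in $\mathbb V_+$ with the following properties:*

*P1. $\lambda(X_t)=\lambda(X^\circ+tH^\circ)$ for all real $t$.*

*P2. For each $t$ there are $g_t\in\mathcal G$ and $x_t\in\mathbb A$ with $X_t=g_tx_t$ and*

$$\mathbb V_+=g_t\big(\mathbb A\oplus\operatorname{span}\{E_b:b\in\mathcal B_+\}\big),\qquad \mathbb V_-=g_t\operatorname{span}\{E_b:b\in\mathcal B_-\}.$$

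*P3. The lists $(\alpha_b)_{b\in\mathcal B_+}$ and $(\alpha_b)_{b\in\mathcal B_-}$ coincide, including multiplicities.*

*P4. For all but finitely many $t$, $\langle\alpha_b,x_t\rangle\ne0$ for all $b\in\mathcal B_+\cup\mathcal B_-$.*

*Proof* We treat each block separately.

For a Hermitian block, factor the characteristic polynomial of $X^\circ+tH^\circ$ into monic irreducible factors $p_j\in\mathbb R[t][T]$, listed with multiplicity. Lemma 6 represents $p_j$ by a real symmetric matrix $A_j(t)$. Its eigenvalues are $O(|t|)$ as $|t|\to\infty$, so $A_j$ is affine.

Let $X_t$ be the direct sum of the $A_j(t)$. Let $\mathbb V_+$ and $\mathbb V_-$ be the real and the purely imaginary Hermitian matrices with this diagonal pattern, and let $\mathcal B_\pm$ index the $E_b$ that they contain. Real orthogonal diagonalization of each $A_j(t)$ gives P2. For $i<l$ in the same summand, $e_i-e_l$ occurs once in each list, which gives P3. An irreducible polynomial has nonzero discriminant, which gives P4.

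For a rectangular block, factor instead the characteristic polynomial of $(X^\circ+tH^\circ)(X^\circ+tH^\circ)^*$. Partition the rows into sets $I_j$ of size $n_j:=\deg_Tp_j$.

- If $p_j\ne T$, then $A_j(t)$ is positive semidefinite of degree at most two. By Lemma 7, $A_j=L_jL_j^T$. Choose column sets $I_j\subset J_j\subset J_j^+$ with $|J_j|=2n_j$ and $|J_j^+|=2n_j+1$.
- If $p_j=T$, put $J_j:=\emptyset$ and $J_j^+:=I_j$.

Since $N\ge3n$, the sets $J_j^+$ can be chosen disjoint. Let $X_t$ equal $L_j(t)$ on $I_j\times J_j$ and zero elsewhere. Let $\mathbb V_+$ consist of the real matrices supported on $\bigcup_jI_j\times J_j^+$, and let $\mathbb V_-$ consist of the purely imaginary matrices supported on $\bigcup_jI_j\times J_j$. Define $\mathcal B_\pm$ as before.

Real singular value decompositions of the $L_j(t)$ give P2. For $i<l$ in $I_j$, each of $e_i\pm e_l$ occurs once in each list. If $p_j\ne T$ and $i\in I_j$, then $e_i$ occurs $n_j+1$ times in each list, because the extra real column balances the imaginary diagonal entry. This gives P3. Finally, an irreducible $p_j\ne T$ has nonzero discriminant and nonzero constant term, which gives P4. □

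### 3.2 A rational model of the Hessian

In this subsection we suppose that $Q$ is regular and that (1) fails. By Lemma 4, the supremum of $D^3F[H,H,H]/D^2F[H,H]^{3/2}$ over all points and directions is attained. Write its value as $2\kappa$, where $\kappa>1$, and normalize a maximizer so that

$$D^2F(X)[H,H]=1,\qquad D^3F(X)[H,H,H]=2\kappa. \tag{8}$$

By P1, we may assume that $X_t=X+tH$ is a line as in Lemma 8. Define

$$S(t):=(1-\kappa t)\nabla^2F(X_t),\qquad \langle Y,Z\rangle_X:=\langle\nabla^2F(X)Y,Z\rangle,\qquad \Pi Z:=\langle H,Z\rangle_XH.$$

**Lemma 9** *There are operators $B$ and $C$ that are self-adjoint for $\langle\cdot,\cdot\rangle_X$ and preserve $\mathbb V_\pm$, with $BH=0$, such that the symmetric operator*

$$R(t):=\nabla^2F(X)\Big[I+\frac{\kappa t}{1-\kappa t}\,\Pi-tB(I-tC)^{-1}B\Big] \tag{9}$$

*preserves $\mathbb V_\pm$ and has the following properties:*

*(a) $S(t)=R(t)-t^3\Delta+O(t^4)$ for some $\Delta\succeq0$.*

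*(b) If $Z_t$ and $W_t$ are affine in $t$ and $S(t)Z_t=W_t+O(t^3)$, then $R(t)Z_t=W_t$ wherever $R(t)$ is defined.*

*Proof* Define self-adjoint operators $T_k$ by $\langle T_kY,Z\rangle_X=D^kF(X)[H,\dots,H,Y,Z]$. Then

$$S(t)=\nabla^2F(X)\big[I-tM_0-t^2M_1-t^3M_2\big]+O(t^4),$$

where

$$M_0:=\kappa I-T_3,\qquad M_1:=\kappa T_3-\tfrac12T_4,\qquad M_2:=\tfrac\kappa2T_4-\tfrac16T_5 .$$

By Lemma 1 and P2, $\nabla^2F(X_t)$ preserves $\mathbb V_\pm$ for small $t$. Hence so do the $M_k$ and $\Pi$.

The function

$$\Phi(X',H'):=D^3F(X')[H',H',H']-2\kappa\,D^2F(X')[H',H']^{3/2}$$

is nonpositive and vanishes at $(X,H)$. The first-order conditions in $H'$ and $X'$ are $T_3H=2\kappa H$ and $T_4H=3\kappa T_3H$. They give

$$M_0H=-\kappa H,\qquad M_1H=-\kappa^2H. \tag{10}$$

The second derivative of $\Phi(X+\epsilon Z,H+\epsilon Y)$ at $\epsilon=0$ equals

$$-6\Big(\langle M_2Z,Z\rangle_X+2\langle M_1Z,Y\rangle_X+\langle M_0Y,Y\rangle_X+\kappa\langle H,\kappa Z+Y\rangle_X^2\Big).$$

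With $N_k:=M_k+\kappa^{k+1}\Pi$, the optimality conditions therefore read

$$\begin{pmatrix}N_0&N_1\\N_1&N_2\end{pmatrix}\succeq0,\qquad N_0H=N_1H=0, \tag{11}$$

where positivity refers to $\langle\cdot,\cdot\rangle_X$.

Put $B:=N_0^{1/2}$ and $C:=B^\dagger N_1B^\dagger$, where $\dagger$ denotes the pseudoinverse. By (11), $\ker N_0\subset\ker N_1$, so $N_1=BCB$. The Schur complement $N_2-BC^2B$ is positive semidefinite. Expanding (9) now gives (a) with $\Delta=\nabla^2F(X)(N_2-BC^2B)$.

For (b), write $Z_t=Z+tY$. The coefficient of $t^2$ gives $M_1Z+M_0Y=0$. Pairing this with $H$ and using (10) yields $\langle H,\kappa Z+Y\rangle_X=0$. Hence $N_1Z+N_0Y=0$, and so $BY=-CBZ$. It follows that

$$BZ_t=(I-tC)BZ,\qquad \Pi Z_t=(1-\kappa t)\Pi Z.$$

Both denominators in (9) cancel, so $R(t)Z_t$ is affine in $t$. By (a) it agrees with $W_t$ to first order, and therefore equals $W_t$. □

Part (b) shows that $R(t)$ retains the eigenvector structure of a spectral Hessian, even after $X_t$ has left $\widehat Q$. Put $\mathbb A_t:=g_t\mathbb A$.

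**Lemma 10** *For all but finitely many real $t$, the operator $R(t)$ preserves $\mathbb A_t$. Its eigenvalues on $\mathbb V_+$ are its eigenvalues on $\mathbb V_-$ together with its $d$ eigenvalues on $\mathbb A_t$.*

*Proof* Since $T_3H=2\kappa H$, the coefficient of $t^2$ in $(1-\kappa t)\nabla F(X_t)$ vanishes. Thus

$$(1-\kappa t)\nabla F(X_t)=G_t+O(t^3)$$

with $G_t$ affine. By Lemma 1 and P2, $G_t\in\mathbb V_+$.

Let $\Omega$ be any generator. By (7), the quadratic polynomial $\langle G_t,\Omega X_t\rangle$ is $O(t^3)$, and $S(t)\Omega X_t=\Omega G_t+O(t^3)$. Using Lemma 9(b), we obtain

$$\langle G_t,\Omega X_t\rangle=0\quad\text{and}\quad R(t)\,\Omega X_t=\Omega G_t \tag{12}$$

for every $\Omega$ and every $t$ at which $R(t)$ is defined.

Fix such a $t$ satisfying P4, and take $\Omega=g_t\Omega_bg_t^{-1}$. By (5) and P2, the first identity shows that $G_t=g_ty$ for some $y\in\mathbb A$. The second then gives

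$$R(t)\,g_tE_b=\frac{\langle\alpha_b,y\rangle}{\langle\alpha_b,x_t\rangle}\,g_tE_b\qquad\text{for all }b\in\mathcal B_+\cup\mathcal B_-.$$

The result follows from P2, P3, and the symmetry of $R(t)$. □

### 3.3 Counting negative eigenvalues

**Lemma 11** *If $Q$ is regular, then $F$ satisfies (1).*

*Proof* Suppose not, and use the notation of Sect. 3.2. For a function $\varphi$ that is smooth near $0$, define

$$\ell(\varphi):=\varphi'''(0)-3\kappa\varphi''(0).$$

Then $\ell(\log(1-ct))=q(c)$, where $q(c):=3\kappa c^2-2c^3$. The derivative $q'(c)=6c(\kappa-c)$ is positive exactly on $(0,\kappa)$, and its integral over this interval is $\kappa^3$.

We compare the two functions

$$\varphi_S(t):=d\log(1-\kappa t)+2F(X_t),\qquad \varphi_R(t):=\log\frac{\det R(t)|_{\mathbb V_+}}{\det R(t)|_{\mathbb V_-}}.$$

By (4) and Lemma 1, $\varphi_S(t)=\log\det S(t)|_{\mathbb A_t}$. By Lemma 10, $\varphi_R(t)=\log\det R(t)|_{\mathbb A_t}$ for small $t\ne0$. Both operators are uniformly positive definite near $t=0$. Lemma 9(a) therefore shows that $\varphi_S-\varphi_R$ is $O(t^3)$, and that it is bounded above by a multiple of $t^4$ for small $t>0$. Together with (8), this gives

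$$d\kappa^3-2\kappa=\ell(\varphi_S)\le\ell(\varphi_R). \tag{13}$$

To bound the right-hand side, let $n_\pm(\cdot)$ denote the number of negative eigenvalues on $\mathbb V_\pm$. For $c=1/t$, put

$$R^\circ(c):=I-B(cI-C)^{-1}B.$$

Take both Schur complements in $\begin{pmatrix}cI-C&B\\B&I\end{pmatrix}$. On each of $\mathbb V_\pm$, for all but finitely many $c$, we obtain

$$\det R^\circ(c)=\frac{\det(I-t(C+B^2))}{\det(I-tC)},\qquad n_\pm(R^\circ(c))=n_\pm(cI-C-B^2)-n_\pm(cI-C). \tag{14}$$

The last expression is the number of eigenvalues of $C+B^2$ above $c$, minus the corresponding number for $C$. Hence, on $\mathbb V_\pm$,

$$\ell\big(\log\det R^\circ(1/t)\big)=\operatorname{tr}q(C+B^2)-\operatorname{tr}q(C)=\int_{\mathbb R}q'(c)\,n_\pm(R^\circ(c))\,dc. \tag{15}$$

Since $BH=0$, the bracket in (9) differs from $R^\circ(1/t)$ only on the eigenvector $H\in\mathbb V_+$. There its eigenvalue is $1/(1-\kappa t)$ instead of $1$. With $\xi(c):=n_+(R^\circ(c))-n_-(R^\circ(c))$, it follows from (15) that

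$$\ell(\varphi_R)=-\kappa^3+\int_{\mathbb R}q'(c)\,\xi(c)\,dc. \tag{16}$$

The eigenvalue $1/(1-\kappa t)$ is negative exactly when $0<c<\kappa$. Moreover, $R(t)$ and the bracket in (9) represent the same quadratic form in their respective inner products. Thus

$$\xi(c)+\mathbb 1_{(0,\kappa)}(c)=n_+(R(1/c))-n_-(R(1/c)).$$

By Lemma 10, the right-hand side lies between $0$ and $d$ for almost every $c$. So $\xi\le d-1$ where $q'>0$, and $\xi\ge0$ where $q'<0$. Combining this with (13) and (16) gives

$$d\kappa^3-2\kappa\le-\kappa^3+(d-1)\kappa^3 .$$

This says that $\kappa^2\le1$, contradicting $\kappa>1$. □

It remains to remove the regularity assumption.

**Theorem 1** *Let $Q\subset\mathbb R^d$ be a nonempty symmetric open convex set containing no line, and let $f$ be its canonical barrier. Then $F=f\circ\lambda$ is a $d$-self-concordant barrier for $\lambda^{-1}(Q)$. The same holds if any of the blocks are restricted to real matrices. If $Q$ is a cone, then $F(sX)=F(X)-d\log s$ for all $s>0$.*

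*Proof* The function $F$ is smooth, has positive definite Hessian, and tends to $+\infty$ at $\partial\widehat Q$ because $\lambda$ is continuous. For regular $Q$, the inequalities (1) and (2) are Lemmas 11 and 5.

A general $Q$ is a union of regular sets $Q_j$ with $\overline{Q_j}\subset Q_{j+1}$. To see this, let $\delta$ be a radial mollification of the distance to a symmetric compact convex subset of $Q$. For suitably small parameters, $r(x)=\eta-\delta(x)-\epsilon\|x\|^2$ defines a regular set that contains this subset and is relatively compact in $Q$.

Let $f_j$ be the canonical barrier of $Q_j$. At a minimizer of $f_j-f$ we have $\nabla^2f_j\succeq\nabla^2f$, so (4) gives $f_j\ge f$ on $Q_j$. In the same way $f_j\ge f_{j+1}$. Thus $f_j$ decreases to a function $f_\infty\ge f$.

On compact subsets of $Q$, the following bounds are uniform for large $j$:

- Convexity bounds the gradients, and then (3c) bounds the Hessians.
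- Inequality (1) bounds the third derivatives, and (4) bounds the inverse Hessians.
- Each partial derivative $v$ of $f_j$ solves $\operatorname{tr}\big((\nabla^2f_j)^{-1}\nabla^2v\big)=2v$, so interior Schauder estimates bound all higher derivatives.

Therefore $f_j\to f_\infty$ locally with all derivatives. The limit satisfies (4) and is a $d$-self-concordant barrier for $Q$.

We check that its metric is complete. Since $Q$ contains no line, there is a positive affine function $l$ on $Q$ with bounded sublevel sets. By (2) and (3a), both $f_\infty$ and $\log l$ are Lipschitz for the metric $\nabla^2f_\infty$. Metric balls are thus relatively compact in $Q$. Uniqueness now gives $f_\infty=f$.

Lemma 2, applied to $f_j-f$ on each fixed $Q_i$, shows that $f_j\circ\lambda\to F$ locally in $C^3$. Hence $F$ satisfies (1) and (2) with $\nu=d$. These inequalities pass to the subspaces of real matrices. Finally, if $Q$ is a cone, then uniqueness gives $f(sx)+d\log s=f(x)$. □

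## 4 Consequences

### 4.1 Results for polyhedral constraints on the spectrum

The lower bound below is due to Nesterov and Nemirovskii [25, Proposition 2.3.6] when $Q$ has a simple vertex. We include a limiting version of their argument that covers every vertex.

**Corollary 1** *If the set $Q$ in Theorem 1 is the interior of a polyhedron, then the smallest parameter of a self-concordant barrier for $\lambda^{-1}(Q)$ is exactly $d$.*

*Proof* A barrier with parameter $\nu$ restricts to one for $Q=\widehat Q\cap\mathbb A$. Every invertible affine image of $Q$ then has such a barrier.

Dilations of $Q$ about a vertex converge to a pointed polyhedral cone. In suitable coordinates this cone is $\{(s,y):s\ge0,\ y\in s\mathcal P\}$, where $\mathcal P$ is a polytope with a vertex at $0$. Dilations in $y$ converge to the product of $\mathbb R_+$ and a pointed polyhedral cone of dimension $d-1$. By induction, some affine images $Q_j$ of $Q$ converge to $\mathbb R^d_+$, locally in Hausdorff distance.

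Let $u_j$ be the corresponding barriers, and let $\mathbf 1$ be the all-ones vector. Fix $\epsilon\in(0,1)$ and $T>0$, and take $j$ large. Since $\mathbf 1-(1+\epsilon)e_i\notin Q_j$, (3a) gives $\|e_i\|_{\mathbf 1}\ge1/(1+\epsilon)$. Since $\mathbf 1+2Te_i\in Q_j$, (3b) gives $T\,\partial_iu_j(\mathbf 1+Te_i)\le\nu$. Then (3c) yields

$$-\partial_iu_j(\mathbf 1)\ge\frac1{1+\epsilon}-\frac{\nu+1}T .$$

Applying (3b) with $x=\mathbf 1$ and $y=\epsilon\mathbf 1$ gives

$$\nu\ge d(1-\epsilon)\Big(\frac1{1+\epsilon}-\frac{\nu+1}T\Big).$$

Letting $\epsilon\to0$ and $T\to\infty$ shows that $\nu\ge d$. Theorem 1 attains this value. □

For example, the unit ball of every unitarily invariant norm on $n\times N$ matrices with $n\le N$ has a barrier with parameter $n$, and its epigraph has one with parameter $n+1$. These values are optimal for all Ky Fan norms and, more generally, for all weighted nuclear norms with nonincreasing weights. With distinct positive weights, the underlying polytope has $2^nn!$ facets.

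### 4.2 Results on hyperbolic polynomials

Let $p$ be a homogeneous polynomial of degree $n$ on a real vector space of any finite dimension, with $p(e)=1$. Suppose that $p$ is hyperbolic, meaning that $T\mapsto p(Te-z)$ has only real roots for every $z$. Denote the vector of roots by $\lambda_p(z)$.

**Corollary 2** *Let $Q\subset\mathbb R^n$ be a nonempty permutation-invariant open convex set containing no line, with canonical barrier $f$. Then $f\circ\lambda_p$ is an $n$-self-concordant barrier for $\lambda_p^{-1}(Q)$.*

*Proof* The elementary symmetric functions of $\lambda_p$ are polynomials, so $f\circ\lambda_p$ is smooth by [27]. It tends to $+\infty$ at the boundary by continuity of the roots.

By Lemma 6, $\lambda_p(z+th)$ is the spectrum of a real symmetric $n\times n$ matrix polynomial. This polynomial is affine, because its eigenvalues are $O(|t|)$. Convexity, (1), and (2) are conditions along lines, so they follow from Theorem 1. □

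When $Q$ is the positive orthant, this is Güler's theorem [13] for $-\log p$. Taking $p$ to be the determinant covers all spectral convex sets without lines in a Euclidean Jordan algebra of rank $n$.

### 4.3 Results on low rank subspace clustering

Let $X\in\mathbb R^{D\times N}$ be a data matrix and let $\gamma>0$. Consider the low rank representation model [23], with the nuclear norm replaced by an arbitrary unitarily invariant norm $\psi$:

$$\min_{C,E}\ \psi(C)+\gamma\|E\|_{2,1}\quad\text{s.t.}\quad X=XC+E.$$

Here $\|E\|_{2,1}$ is the sum of the Euclidean norms of the columns of $E$.

The epigraph of the objective is a spectral cone with one $N\times N$ block, $N$ blocks of size $1\times D$, and one scalar. Theorem 1 gives a barrier with parameter $2N+1$, whereas the general constructions give $N^2+DN+1$. Path following therefore takes $O(\sqrt N\log(1/\epsilon))$ Newton steps, independently of $\psi$ and $D$.

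## 5 Conclusions

We showed that the canonical barrier passes from a symmetric convex set to the associated set of matrices without any loss in its constants. Every spectral convex set without lines thus has a barrier whose parameter is the number of eigenvalues or singular values, and this is optimal in the polyhedral case.

Two limitations remain. First, the proof uses equation (4), so it does not address Tunçel's conjecture for an arbitrary symmetric barrier. Second, our bounds count Newton steps. Lemma 1 reduces the gradient and Hessian of $F$ to a spectral decomposition and the derivatives of $f$ in $d$ variables, but $f$ generally has no closed form. It would be useful to know whether the universal and entropic barriers, which are defined through integrals, also lift without loss.

## References

1. Andersson, F., Carlsson, M., Perfekt, K.M.: Operator-Lipschitz estimates for the singular value functional calculus. Proc. Am. Math. Soc. **144** (2016)
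2. Bauschke, H.H., Güler, O., Lewis, A.S., Sendov, H.S.: Hyperbolic polynomials and convex analysis. Can. J. Math. **53** (2001)
3. Bubeck, S., Eldan, R.: The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587
4. Calabi, E.: Complete affine hyperspheres I. Symposia Mathematica **10** (1972)
5. Cheng, S.Y., Yau, S.T.: On the existence of a complete Kähler metric on non-compact complex manifolds and the regularity of Fefferman's equation. Commun. Pure Appl. Math. **33** (1980)
6. Cheng, S.Y., Yau, S.T.: The real Monge–Ampère equation and affine flat structures. In: Proceedings of the 1980 Beijing Symposium on Differential Geometry and Differential Equations. Science Press (1982)
7. Chewi, S.: The entropic barrier is $n$-self-concordant. In: Geometric Aspects of Functional Analysis. Springer (2023)
8. Choi, M.D., Lam, T.Y., Reznick, B.: Real zeros of positive semidefinite forms I. Math. Z. **171** (1980)
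9. Coey, C., Kapelevich, L., Vielma, J.P.: Conic optimization with spectral functions on Euclidean Jordan algebras. arXiv:2103.04104
10. Fawzi, H., Saunderson, J.: Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581
11. Faybusovich, L., Tsuchiya, T.: Matrix monotonicity and self-concordance: how to handle quantum entropy in optimization problems. Optim. Lett. **11** (2017)
12. Fox, D.J.F.: A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone. Ann. Mat. Pura Appl. **194** (2015)
13. Güler, O.: Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. **22** (1997)
14. Hanselka, C.: Characteristic polynomials of symmetric matrices over the univariate polynomial ring. J. Algebra **487** (2017)
15. Helton, J.W., Vinnikov, V.: Linear matrix inequality representation of sets. Commun. Pure Appl. Math. **60** (2007)
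16. Hildebrand, R.: Canonical barriers on convex cones. Math. Oper. Res. **39** (2014)
17. Jiang, H., Robinson, D.P., Vidal, R., You, C.: A nonconvex formulation for low rank subspace clustering: algorithms and convergence analysis. Comput. Optim. Appl. **70**, 395–418 (2018)
18. Krein, M.G.: On the trace formula in perturbation theory. Mat. Sb. **33** (1953)
19. Lee, J., Melrose, R.: Boundary behaviour of the complex Monge–Ampère equation. Acta Math. **148** (1982)
20. Lee, Y.T., Yue, M.C.: Universal barrier is $n$-self-concordant. arXiv:1809.03011
21. Lewis, A.S.: Group invariance and convex matrix analysis. SIAM J. Matrix Anal. Appl. **17** (1996)
22. Lewis, A.S., Sendov, H.S.: Twice differentiable spectral functions. SIAM J. Matrix Anal. Appl. **23** (2001)
23. Liu, G., Lin, Z., Yan, S., Sun, J., Yu, Y., Ma, Y.: Robust recovery of subspace structures by low-rank representation. IEEE Trans. Pattern Anal. Mach. Intell. **35** (2013)
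24. Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
25. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
26. Peña, J., Sendov, H.S.: A new class of self-concordant barriers from separable spectral functions. Optimization Online (2007)
27. Schwarz, G.W.: Smooth functions invariant under the action of a compact Lie group. Topology **14** (1975)
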